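# Estimating an Invariant Subspace by the Block Power Method with a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the power method with a random start, Del Corso showed that the rate of the $\mathcal L_p$ error changes when $p$ crosses the multiplicity of the largest eigenvalue. We ask what replaces the multiplicity when a uniformly random $b$-dimensional subspace is iterated to approximate the span of the $m$ leading eigenvectors of a positive definite matrix. For the $s$-th smallest canonical angle, the answer is a rectangle of $(m-s+1)(b-s+1)$ eigenvalue ratios.

For every spectrum and every number of steps, we determine the whole tail of each angle, up to factors that depend only on the sides of this rectangle. For the largest angle, with $b\ge m$, these factors depend only on $b-m$. For a complex start we find the distribution exactly.

Suppose that there is a gap after the $m$-th eigenvalue. For a real start and an integer $p$, the rate of convergence is then the geometric mean of the $p$ smallest ratios, completed by ones if there are fewer than $p$. When the eigenvalues and the ratios are distinct, we also compute the asymptotic constant.

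**Key words.** subspace iteration, random start, randomized error, canonical angles, Schur polynomials.

## 1 Introduction

We study the block power method, also called subspace iteration, in exact arithmetic. It multiplies a $b$-dimensional subspace repeatedly by a positive definite matrix $A$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The goal is to approximate the span of the first $m$ eigenvectors. When $b\ge m$ and the start is fixed and generic, the largest canonical angle decreases at the rate $\lambda_{b+1}/\lambda_m$, see [18].

An average over random starts may decrease more slowly, since it includes starts that are nearly deficient. Following the approach of Kuczyński and Woźniakowski [15], Del Corso [4] quantified this for one real vector. Let $r$ be the multiplicity of $\lambda_1$ and let $x=\lambda_{r+1}/\lambda_1$. She proved that the $\mathcal L_p$ error after $k$ steps has order $x^k$, $k^{1/p}x^k$ or $x^{kr/p}$, according as $p<r$, $p=r$ or $p>r$.

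We ask what plays the role of $r$ and $x$ for a block. For the $s$-th smallest angle $\theta_s$, we show that it is the rectangular array

$$\lambda_l/\lambda_i,\qquad s\le i\le m<l\le m+b-s+1 .$$

There are three results.

1. For a complex start, the tail of $\theta_s$ equals the probability that a certain random Young diagram contains this rectangle (Theorem 3.1). For $b\ge m$, the largest angle is distributed as a max–min of the errors of independent $2\times2$ problems (Corollary 3.2).

2. For a real or complex start, the tail of $\theta_s$ is bounded above and below by multiples of one product, which has a factor for each cell of the rectangle (Theorems 4.2 and 4.3). The constants depend only on $m-s$ and $b-s$.

3. If $\lambda_m>\lambda_{m+1}$, we obtain the exact order of the $\mathcal L_p$ error for every finite $p\ge1$ (Theorem 5.1). Under further nondegeneracy assumptions, we compute the constant in a range that includes all integers $p$ for a real start (Theorem 5.3).

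For example, let $m=1$ and $b\ge2$, let the start be real, and let the eigenvalues be simple. Then

$$\mathbb E\sin^2\theta_1\sim k\,\ln\frac{\lambda_{b-1}}{\lambda_b}\,\left(\frac{\lambda_b\lambda_{b+1}}{\lambda_1^2}\right)^{k}. \tag{1}$$

We now comment on earlier work. Del Corso and Manzini [5] extended [4] to polynomial methods with one starting vector. For blocks, Halko, Martinsson and Tropp [13] and Gu [12] bound the errors in low-rank approximations and singular values, and Saibaba [19] bounds the canonical angles. Gu, and Tropp [22] for block Krylov methods, obtain different average-case bounds for very small and for larger oversampling. All of these are upper bounds. Dong, Martinsson and Nakatsukasa [7] give upper and lower bounds on the angles that hold with high probability and are tight under assumptions on the oversampling and on the spectrum. To our knowledge, neither the order of the tail for an arbitrary spectrum nor the $\mathcal L_p$ rate was known for blocks.

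Some special cases and tools come from random matrix theory. At $k=0$ one has the angles between random subspaces [1], and the exponent $(m-s+1)(b-s+1)$ is of the kind found by Szarek [21] for small singular values of Gaussian matrices. The case $m=1$ of Theorem 3.1 is known in wireless communications [9]. Our proof of that theorem is close to the determinantal formulas in [8, 17]. Dualities between matrix ensembles and discrete ensembles appear in [3], and the percolation model of Corollary 3.2 is studied in [11].

Section 2 states the problem, and Section 3 gives the exact distribution. The bounds are proved in Section 4 and the asymptotic results in Section 5. Section 6 concludes.

## 2 Definition of the Problem

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and put $d=1$ or $d=2$ accordingly. A *Gaussian* matrix has independent standard normal entries in $\mathbb F$, of mean square one. We write $\sigma_j$ for the $j$-th largest singular value and $\|\cdot\|$ for the Euclidean or spectral norm.

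Let $A\in\mathbb F^{n\times n}$ be Hermitian with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Let $\mathcal Z$ be the span of the first $m$ vectors of a corresponding orthonormal eigenbasis. The method computes $\mathcal U_k=A^k\mathcal U_0$, where $\mathcal U_0$ is a uniformly distributed $b$-dimensional subspace of $\mathbb F^n$. The canonical angles between $\mathcal U_k$ and $\mathcal Z$ are $\theta_1\le\dots\le\theta_{\min(m,b)}$.

Fix $1\le s\le\min(m,b)$ and put

$$w=m-s+1,\qquad v=b-s+1,\qquad N=wv,\qquad \ell=m+v,$$

$$\mathcal R=\{(i,l):\ s\le i\le m<l\le \ell\}.$$

We assume $\ell\le n$. Otherwise $\dim(\mathcal U_k\cap\mathcal Z)\ge s$, and $\theta_s=0$.

For $t>0$ let $F_k(t)=\Pr(\tan\theta_s>t)$. For $1\le p<\infty$, the *randomized error* is $e_k^{\rm ran}(A,p)=(\mathbb E\sin^p\theta_s)^{1/p}$. Thus

$$[e_k^{\rm ran}(A,p)]^p=p\int_0^\infty F_k(t)\,\frac{t^{p-1}}{(1+t^2)^{p/2+1}}\,dt. \tag{2}$$

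The setting of [4] is $\mathbb F=\mathbb R$, $b=s=1$ and $m=r$.

We work in the eigenbasis and set

$$y_j=\lambda_j^{2k},\qquad \Lambda_+=\operatorname{diag}(\lambda_1^k,\dots,\lambda_m^k),\qquad \Lambda_-=\operatorname{diag}(\lambda_{m+1}^k,\dots,\lambda_n^k).$$

We realize $\mathcal U_0$ as the range of an $n\times b$ Gaussian matrix. Its first $m$ rows form $G$ and its other rows form $K$.

**Lemma 2.1** *$F_k(t)$ is the probability that*

$$Q=t^2G^*\Lambda_+^2G-K^*\Lambda_-^2K$$

*has at least $v$ negative eigenvalues.*

**Proof.** Let $P$ be the orthogonal projection on $\mathcal Z$. By the min–max principle, $\tan\theta_s<t$ if and only if the form $t^2\|Px\|^2-\|(I-P)x\|^2$ is positive definite on an $s$-dimensional subspace of $\mathcal U_k$. The matrix of this form on $\mathcal U_k$ is $Q$. Since $\det Q$ is a nonzero polynomial in the real coordinates of $G$ and $K$, almost surely $Q$ is nonsingular and $\tan\theta_s\ne t$. In that case, having at most $s-1$ positive eigenvalues is the same as having at least $v$ negative ones. □

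Because $Q$ is almost surely nonsingular, $F_k(t)$ is continuous in the numbers $y_j$.

## 3 Exact Distribution for a Complex Start

For a partition $\nu$, let $\nu'$ be its conjugate. The Schur polynomial is

$$S_\nu(x_1,\dots,x_j)=\det[x_i^{\nu_l+j-l}]\big/\det[x_i^{j-l}],$$

and it is zero if $\nu$ has more than $j$ parts. Put

$$W_\nu=t^{-2|\nu|}\,S_\nu(y_{m+1},\dots,y_n)\,S_{\nu'}(1/y_1,\dots,1/y_m).$$

The dual Cauchy identity [16, Chapter I] states that

$$\sum_\nu W_\nu=\Pi:=\prod_{i\le m<l}\left(1+\frac{y_l}{t^2y_i}\right).$$

**Theorem 3.1** *Let $\mathbb F=\mathbb C$. For every $k\ge0$ and $t>0$,*

$$F_k(t)=\frac1\Pi\sum_{\nu:\ \nu_v\ge w}W_\nu .$$

The sum is over the Young diagrams that contain the rectangle with $v$ rows of length $w$.

**Proof.** By continuity we may assume that the $y_j$ are distinct. Let $\iota$ be the number of negative eigenvalues of the form $\operatorname{diag}(t^2\Lambda_+^2,-\Lambda_-^2)$ restricted to $\mathcal U_0$. We compute $\mathbb Ez^\iota$ for $0\le z\le1$.

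Let $\zeta(x)=z$ for $x<0$ and $\zeta(x)=1$ for $x\ge0$. For $b\le j\le n$ define

$$f_{j,c}(x)=\begin{cases}x^c,&0\le c<j-b,\\ x^c\zeta(x),&j-b\le c<j,\end{cases}\qquad D_j(x_1,\dots,x_j)=\frac{\det[f_{j,c}(x_i)]}{\Delta(x)},$$

where $\Delta(x)=\det[x_i^c]$ is the Vandermonde determinant. Then $D_b(x)=\prod_i\zeta(x_i)$. For $j>b$ we have $f_{j,0}=1$, and for $c\ge1$ the function $f_{j,c}$ is an antiderivative of $c\,f_{j-1,c-1}$.

We use the following fact, see [2]. Restrict a Hermitian form with eigenvalues $x_1<\dots<x_j$ to a uniformly random complex hyperplane. The new eigenvalues have density $(j-1)!\,\Delta(\xi)/\Delta(x)$ on the set $x_1<\xi_1<x_2<\dots<\xi_{j-1}<x_j$. Integrating row by row gives

$$\mathbb E D_{j-1}(\xi)=\frac{\det[f_{j,c}(x_{i+1})-f_{j,c}(x_i)]_{i,c=1}^{j-1}}{\Delta(x)}=D_j(x).$$

The subspace $\mathcal U_0$ is obtained by $n-b$ such restrictions. Hence

$$\mathbb Ez^\iota=D_n(t^2y_1,\dots,t^2y_m,-y_{m+1},\dots,-y_n).$$

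Put $n'=n-m$, and expand the numerator and the denominator along the last $n'$ rows. The sets of $n'$ columns are

$$C_\nu=\{\nu_j+n'-j:\ 1\le j\le n'\},$$

where $\nu$ has at most $n'$ parts, each at most $m$. The complement of $C_\nu$ in $\{0,\dots,n-1\}$ is $\{n'-1+i-\nu_i':\ 1\le i\le m\}$, see [16, I.(1.7)].

In the denomin, divide the term for $\nu$ by the term for the empty partition. The Laplace signs contribute $(-1)^{|\nu|}$. The minors of the last rows contribute $(-1)^{|\nu|}S_\nu(y_{m+1},\dots,y_n)$. The complementary minors contribute $S_{\nu'}(1/(t^2y_1),\dots,1/(t^2y_m))$. The quotient is therefore $W_\nu$.

In the numerator, the same term has an extra factor $z$ for each element of $C_\nu$ that is at least $n-b$. So $\iota$ is distributed as

$$\#\{j:\ \nu_j+n'-j\ge n-b\},$$

where $\nu$ has probability $W_\nu/\Pi$. This number is at least $v$ exactly when $\nu_v\ge m-b+v=w$. Lemma 2.1 completes the proof. □

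Consider the power method for $\operatorname{diag}(\lambda_i,\lambda_l)$ with one complex starting vector. The tangent $\xi_{il}$ of its error after $k$ steps satisfies

$$\Pr(\xi_{il}>t)=\frac{y_l}{y_l+t^2y_i}. \tag{3}$$

**Corollary 3.2** *Let $\mathbb F=\mathbb C$, $b\ge m$ and $v=b-m+1$. Let $\xi_{il}$, for $i\le m<l$, be independent with distribution (3). Then $\tan\theta_m$ has the same distribution as*

$$\max_{\substack{1\le i_1\le\dots\le i_v\le m\\ m<l_1<\dots<l_v\le n}}\ \min(\xi_{i_1l_1},\dots,\xi_{i_vl_v}).$$

*In particular, for $b=m$,*

$$\Pr(\tan\theta_m\le t)=\prod_{i\le m<l}\left(1+t^{-2}(\lambda_l/\lambda_i)^{2k}\right)^{-1}.$$

**Proof.** The indicators of the events $\xi_{il}>t$ form a zero–one matrix. A given matrix has probability $\Pi^{-1}\prod y_l/(t^2y_i)$, the product being taken over its ones.

Knuth's dual correspondence [14] is a weight-preserving bijection from zero–one matrices to pairs of semistandard tableaux of conjugate shapes. One tableau has shape $\nu$ and entries $l$, and the other has shape $\nu'$ and entries $i$. The number of rows of $\nu$ is the length of the longest chain of ones along which $i$ increases weakly and $l$ strictly. Hence $\nu$ has probability $W_\nu/\Pi$, and the max–min exceeds $t$ exactly when $\nu_v\ge1$. Now apply Theorem 3.1 with $s=m$. □

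## 4 Non Asymptotic Behavior

From now on the start may be real or complex. Define

$$\phi_i=\Big(\sum_{j\le i}\lambda_j^{-2k}\Big)^{1/2},\qquad \tau_l=\Big(\sum_{j\ge l}\lambda_j^{2k}\Big)^{1/2},\qquad \Phi_k(t)=\prod_{(i,l)\in\mathcal R}\min\Big(1,\frac{\phi_i\tau_l}{t}\Big)^d,$$

with $\phi_i=0$ for $i\le0$. We show that $F_k$ and $\Phi_k$ are comparable.

Both bounds reduce the problem to a $w\times v$ Gaussian matrix $B$. Let $X$ and $Y$ be fixed positive definite matrices of orders $w$ and $v$, with eigenvalues $\chi_i$ and $\mu_l$. Then

$$c_N\prod_{i,l}\min\Big(1,\frac{\sqrt{\chi_i\mu_l}}t\Big)^d\le\Pr\big(t\|X^{-1/2}BY^{-1/2}\|\le1\big)\le\prod_{i,l}\min\Big(1,\frac{\sqrt{\chi_i\mu_l}}t\Big)^d, \tag{4}$$

where $c_N>0$ depends only on $N$. Indeed, by invariance we may take $X$ and $Y$ diagonal. The norm lies between the largest modulus of an entry and $\sqrt N$ times that modulus. The entries are independent, and a Gaussian scalar $g$ satisfies $c\min(1,\varepsilon)^d\le\Pr(|g|\le\varepsilon)\le\min(1,\varepsilon)^d$ with an absolute $c>0$.

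We also need the following estimates.

**Lemma 4.1** *Let $c_1\ge c_2\ge\dots\ge0$ be a finite sequence, and let $C_l=\sum_{i\ge l}c_i$. Let $H$ be Gaussian with $j$ columns, and let $\mu_1\ge\dots\ge\mu_j$ be the eigenvalues of $H^*\operatorname{diag}(c)H$. Then*

*(a) $(\mathbb E\mu_l^h)^{1/h}\le(j+2h)C_l$ for every integer $h\ge1$;*

*(b) with probability at least $1/2$, $\mu_l\ge C_l/(4ej^5)$ for all $l\le j$.*

**Proof.** Let $H_i$ be the rows of $H$. Removing $l-1$ terms of rank one and taking the trace gives $\mu_l\le\sum_{i\ge l}c_i\|H_i\|^2$. Part (a) follows from Minkowski's inequality and $\mathbb E\|H_i\|^{2h}\le(j+2h)^h$.

For (b) it suffices to consider indices with $C_l>0$. Take the first $l$ columns of $\operatorname{diag}(c)^{1/2}H$, and let $\delta_{l,a}$ be the distance of column $a$ from the span of the other $l-1$. The inverse Gram matrix of these columns has trace $\sum_a\delta_{l,a}^{-2}$. By interlacing,

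$$\mu_l\ge\min_a\delta_{l,a}^2/l.$$

Given the other columns, $\delta_{l,a}^2$ is a nonnegative Gaussian quadratic form. Its mean is the trace of $\operatorname{diag}(c)$ on a subspace of codimension $l-1$, which is at least $C_l$. Hence $\mathbb E\exp(-u\delta_{l,a}^2)\le(1+2uC_l)^{-1/2}$ for $u>0$. Markov's inequality with $u=1/(2\varepsilon C_l)$ gives

$$\Pr(\delta_{l,a}^2\le\varepsilon C_l)\le\sqrt{e\varepsilon}.$$

Take $\varepsilon=1/(4ej^4)$ and sum over the at most $j^2$ pairs $(l,a)$. □

### 4.1 Upper Bounds

The next proof tests the error on a random $w$-dimensional subspace of $\mathcal Z$. This extends the device of testing an inverse matrix on a Gaussian vector, used in [20].

**Theorem 4.2** *For every $A$, every $k\ge0$ and every $t>0$,*

$$F_k(t)\le2\prod_{(i,l)\in\mathcal R}\min\Big(1,\ 6w^{3/2}N\,\frac{\phi_i\tau_l}{t}\Big)^d .$$

**Proof.** Write $x=(x_+,x_-)$, where $x_+$ consists of the first $m$ coordinates. Suppose that $\tan\theta_s>t$.

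Choose principal orthonormal bases $p_1,\dots,p_m$ of $\mathcal Z$ and $u_1,\dots,u_b$ of $\mathcal U_k$. Then $(u_j)_+=\cos\theta_j\,p_j$ for $j\le\min(m,b)$, and $(u_j)_+=0$ for $j>m$. The vectors $(u_j)_-$ are mutually orthogonal. Put $E=(p_s,\dots,p_m)$. Expanding $x$ in the $u_j$, we get

$$t\|E^*x_+\|\le\|x_-\|\qquad\text{for all }x\in\mathcal U_k. \tag{5}$$

Let $\Xi$ be an independent $m\times w$ Gaussian matrix, and let $\gamma=1/(2w^{3/2})$. Given the start, $E^*\Xi$ is a square Gaussian matrix. With probability at least $1/2$, each of its columns is at distance at least $1/(2w)$ from the span of the others, and then $\sigma_w(E^*\Xi)\ge\gamma$. By (5), it follows that $F_k(t)\le2\Pr(\mathcal E)$, where $\mathcal E$ is the event

$$\gamma t\|\zeta\|\le\|\Lambda_-K\xi\|\quad\text{whenever}\quad\Lambda_+G\xi=\Xi\zeta .$$

Put $X=\Xi^*\Lambda_+^{-2}\Xi$ and write $\Lambda_+^{-1}\Xi=UX^{1/2}$, where $U$ has orthonormal columns. Complete $U$ to a unitary matrix $(U,U_\perp)$. Let the columns of $V$ be an orthonormal basis of $\ker(U_\perp^*G)$, which has dimension $v$. Then $B=U^*GV$ and $KV$ are Gaussian, and they are independent of each other and of $\Xi$.

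For $\xi=V\xi_0$ we have $\Lambda_+G\xi=\Xi X^{-1/2}B\xi_0$. So $\mathcal E$ implies

$$\gamma t\,\|X^{-1/2}BY^{-1/2}\|\le1,\qquad Y=(KV)^*\Lambda_-^2(KV).$$

Label the eigenvalues of $X$ and $Y$ as $\chi_m\ge\dots\ge\chi_s$ and $\mu_{m+1}\ge\dots\ge\mu_\ell$. By independence and Lemma 4.1(a),

$$\big(\mathbb E(\chi_i\mu_l)^N\big)^{1/(2N)}\le\sqrt{(w+2N)(v+2N)}\,\phi_i\tau_l\le3N\phi_i\tau_l .$$

Apply (4) with $\gamma t$ in place of $t$, and then Hölder's inequality to the $N$ factors. Since $dN\le2N$, the theorem follows. □

### 4.2 Lower Bounds

**Theorem 4.3** *There is a constant $c>0$, depending only on $w$ and $v$, such that for every $A$, every $k\ge0$ and every $t>0$,*

$$F_k(t)\ge c\,\Phi_k(t).$$

**Proof.** We construct from $G$ alone a $v$-dimensional subspace on which $G^*\Lambda_+^2G$ is small.

Split $G$ into its first $s-1$ rows $G_1$ and its last $w$ rows $G_2$. Let the columns of $V$ be an orthonormal basis of $\ker G_1$, and let $G_1^\dagger$ be the pseudoinverse. Put

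$$B=G_2V,\qquad T=G_2G_1^\dagger,\qquad C=(-T,\ I_w),\qquad X=C\Lambda_+^{-2}C^* .$$

For $s=1$ this means $V=I$ and $C=I$. The matrix $B$ is Gaussian and independent of $T$.

Fix $\xi_0\in\mathbb F^v$ and let $\xi=V\xi_0+G_1^\dagger\eta$. As $\eta$ varies, $G\xi$ runs over all solutions $\pi$ of $C\pi=B\xi_0$. The least value of $\|\Lambda_+\pi\|$ among these solutions is $\|X^{-1/2}B\xi_0\|$. The minimizing $\xi$ is linear in $\xi_0$ and satisfies $\|\xi\|\ge\|\xi_0\|$.

These minimizers form a $v$-dimensional subspace $\mathcal V$. By the min–max principle, the ordered eigenvalues of $G^*\Lambda_+^2G$ restricted to $\mathcal V$ are at most those of $B^*X^{-1}B$.

Let $Y$ be the matrix of $K^*\Lambda_-^2K$ in an orthonormal basis of $\mathcal V$. It is independent of $G$, and it is distributed as $H^*\Lambda_-^2H$ for a Gaussian $H$ with $v$ columns. This distribution is unitarily invariant, so $\Pr(S\preceq Y)$ is a nonincreasing function of the ordered eigenvalues of $S$. If a nonsingular $Q$ is negative semidefinite on $\mathcal V$, it has at least $v$ negative eigenvalues. Lemma 2.1 therefore gives

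$$F_k(t)\ge\Pr(t^2B^*X^{-1}B\preceq Y)=\Pr\big(t\|X^{-1/2}BY^{-1/2}\|\le1\big), \tag{6}$$

with $X$, $B$ and $Y$ independent.

It remains to bound $X$ and $Y$ from below. We use a standard identity for the matrix $t$ distribution [6]. For $s>1$, $T$ is distributed as $(JJ^*)^{-1/2}G'$, where $J$ and $G'$ are independent Gaussian matrices of sizes $w\times(v+w)$ and $w\times(s-1)$. To check this over either field, integrate the conditional Gaussian density against the Wishart law of $G_1G_1^*$ or of $JJ^*$. Both densities are proportional to $\det(I+TT^*)^{-d(b+w)/2}$.

With probability at least $1/2$ we have $\|JJ^*\|\le2w(v+w)$. Apply Lemma 4.1(b) to $G'^*$ with weights $1/y_{s-1}\ge\dots\ge1/y_1$. With probability at least $1/4$ we obtain

$$X\succeq\operatorname{diag}(1/y_s,\dots,1/y_m)+c'\phi_{s-w}^2I,$$

where $c'>0$ depends only on $w$ and $v$. For $s=1$ this inequality always holds.

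For $s\le i\le m$ we have $\phi_i^2\le\phi_{s-w}^2+2w/y_i$. Hence, on the same event, $X\succeq c''\operatorname{diag}(\phi_s^2,\dots,\phi_m^2)$, with $c''>0$ depending only on $w$ and $v$. Independently, with probability at least $1/2$, the eigenvalues of $Y$ satisfy $\mu_l\ge\tau_l^2/(4ev^5)$ for $m<l\le\ell$. Inserting these bounds in (6) and using (4) completes the proof. □

### 4.3 Discussion

Theorems 4.2 and 4.3 say that the tail of $\tan\theta_s$ is comparable to that of

$$\min_{(i,l)\in\mathcal R}\phi_i\tau_l\,|g_{il}/g'_{il}|,$$

where the $g_{il}$ and $g'_{il}$ are independent Gaussian scalars. For the largest angle, with $b\ge m$, they give

$$\Pr(\tan\theta_m>t)\asymp\prod_{l=m+1}^{b+1}\min\Big(1,\frac{\phi_m\tau_l}t\Big)^d,$$

with constants depending only on $b-m$. No spectral gap is assumed. The scale of the error is $\phi_m\tau_{b+1}$, which does not involve $\lambda_{m+1},\dots,\lambda_b$. These eigenvalues reappear one at a time as we move into the tail.

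The starts for which $\theta_s=\pi/2$ are those with $\operatorname{rank}G<s$. They form a set of real codimension $dN$. In the setting of [4] this codimension is $r$, which explains why the multiplicity appears there.

The results so far depend on $A$ and $k$ only through the numbers $y_j$. They therefore also cover the randomized range finder of [13], applied with $k$ power steps to a rectangular matrix of rank $n$. In that case $y_j=\sigma_j^{4k+2}$.

## 5 Asymptotic Behavior

In this section $A$ is fixed and $\lambda_m>\lambda_{m+1}$. List the ratios $\lambda_l/\lambda_i$, for $(i,l)\in\mathcal R$, as

$$x_1\le x_2\le\dots\le x_N<1,$$

and put $x_j=1$ for $j>N$. Let

$$q=p/d,\qquad h=\lfloor q\rfloor,\qquad \varrho=\big(x_1\cdots x_h\,x_{h+1}^{\,q-h}\big)^{1/q}.$$

**Theorem 5.1** *Let $\lambda_m>\lambda_{m+1}$ and $1\le p<\infty$. Up to positive factors independent of $k\ge1$,*

$$e_k^{\rm ran}(A,p)\asymp\begin{cases}k^{1/p}\varrho^k&\text{if }q\text{ is an integer and }x_q<x_{q+1},\\ \varrho^k&\text{otherwise.}\end{cases}$$

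**Proof.** Since $F_k$ is nonincreasing, the integral (2) is comparable to $\int_0^1t^{p-1}F_k(t)\,dt$. Also,

$$(\lambda_l/\lambda_i)^k\le\phi_i\tau_l\le n(\lambda_l/\lambda_i)^k.$$

Put $\omega_j=\ln(1/x_j)$ and substitute $t=e^{-k\omega}$. Theorems 4.2 and 4.3 give

$$[e_k^{\rm ran}(A,p)]^p\asymp k\int_0^\infty e^{-kd\,\psi(\omega)}\,d\omega,\qquad \psi(\omega)=q\omega+\sum_{j\le N}(\omega_j-\omega)_+ . \tag{7}$$

The function $\psi$ is convex and piecewise linear, with slope $q-\#\{j:\omega_j>\omega\}$. Its minimum is $\psi(\omega_{h+1})=q\ln(1/\varrho)$.

If $q$ is an integer and $\omega_q>\omega_{q+1}$, the minimum is attained on the whole interval $[\omega_{q+1},\omega_q]$. The integral in (7) then has order $\varrho^{pk}$. In all other cases the minimizer is unique, and the integral has order $\varrho^{pk}/k$. □

In the setting of [4] the rectangle has $r$ equal entries, and we recover the three cases of that paper. For a real start and distinct ratios, every integer $p\le N$ is a threshold.

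For $b\ge m$ and a real start, the root mean square of $\sin\theta_m$ converges at the rate $\sqrt{\lambda_b\lambda_{b+1}}/\lambda_m$. So whenever $\lambda_b>\lambda_{b+1}$ it is slower than the classical rate, however large the oversampling.

We now turn to the constants. For $(i,l)\in\mathcal R$ put $j(i,l)=(i-s)+(\ell-l)+1$. For $\mathcal D\subseteq\mathcal R$, let $\kappa(\mathcal D)=1$ if $\mathbb F=\mathbb C$, and let

$$\kappa(\mathcal D)=\prod_{(i,l)\in\mathcal D}\frac{\Gamma\big((j+1)/2\big)^2}{\Gamma(j/2)\,\Gamma(j/2+1)},\qquad j=j(i,l),$$

if $\mathbb F=\mathbb R$.

In the next lemma the $y_j$ are arbitrary positive numbers, nonincreasing within each of the groups $j\le m$ and $j>m$. We set $y_{n+1}=0$, and $F$ denotes the probability in Lemma 2.1.

**Lemma 5.2** *Let $t$ and the $y_j$ vary along a sequence such that $y_{l+1}/y_l\to0$ for $m<l\le\ell$, and $y_s/y_{s-1}\to0$ if $s>1$. Suppose that $\bar r_{il}=\sqrt{y_l/y_i}\,/t$ tends to $0$ on a nonempty set $\mathcal D\subseteq\mathcal R$ and to $\infty$ on $\mathcal R\setminus\mathcal D$. Then*

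$$F\sim\kappa(\mathcal D)\prod_{\mathcal D}\bar r_{il}^{\,d}.$$

**Proof.** By monotonicity, $\mathcal D$ is a Young diagram with its corner at $(s,\ell)$. We may assume $n\ge m+b$. To arrange this, append $b$ further numbers $y_j$, so small that the hypotheses persist and $F$ changes by a factor $1+o(1)$.

Let $\mu_{m+1}\ge\dots\ge\mu_{m+b}>0$ be the eigenvalues of $K^*\Lambda_-^2K$. Label the columns of $G$ by $m+1,\dots,m+b$. Lemma 2.1 and the invariance of $G$ give

$$F=\Pr(\sigma_s(M)\le1),\qquad M_{il}=G_{il}/r_{il},\qquad r_{il}=\sqrt{\mu_l/y_i}\,/t .$$

*Step 1: the numbers $\mu_l$.* As in Lemma 4.1, $\mu_l\le\|K\|_F^2\,y_l$, where $\|\cdot\|_F$ is the Frobenius norm.

The product $\mu_{m+1}\cdots\mu_l$ is the squared norm of the $(l-m)$-th exterior power of $\Lambda_-K$. For $l\le\ell$, after division by $y_{m+1}\cdots y_l$, it converges to the Gram determinant of the first $l-m$ rows of $K$. Hence $\mu_l/y_l\to\eta_l$ almost surely, where $\eta_l$ is the squared distance of row $l-m$ of $K$ from the span of the preceding rows. The variables $d\,\eta_l$ are independent chi-squares with $d(m+b-l+1)$ degrees of freedom.

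Fix $K$ for which these limits hold and are positive. Then $r_{il}$ and $\bar r_{il}$ have the same limits on $\mathcal R$, and $\mu_{\ell+1}/\mu_\ell\to0$ if $s>1$.

*Step 2: the choice of a pivot.* Let $I$ and $J$ be sets of $s-1$ rows and columns. Let $\mathcal B_{IJ}$ be the event that all entries of the Schur complement $\Sigma$ of $M_{IJ}$ have modulus at most $s$. For $s=1$ the pivot is empty and $\Sigma=M$.

If $\sigma_s(M)\le1$, then $\mathcal B_{IJ}$ holds for the pair that maximizes $|\det M_{IJ}|$. This is the maximal volume principle of [10]. Indeed, border $M_{IJ}$ by row $i$ and column $l$. The largest entry of the inverse of the bordered matrix has modulus $1/|\Sigma_{il}|$, so $|\Sigma_{il}|\le s\,\sigma_s(M)$.

Given the entries in the rows $I$ and the columns $J$, the variables $r_{il}\Sigma_{il}$ are independent shifted Gaussians. Therefore

$$\Pr(\mathcal B_{IJ}\mid K)\le\prod_{i\notin I,\ l\notin J}\min(1,s\,r_{il})^d\le s^{dN}\prod_{\mathcal D}r_{il}^d. \tag{8}$$

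For the last inequality, match the remaining rows and columns, in order, with those of $\mathcal R$. This can only increase each $r_{il}$.

Let $I_0=\{1,\dots,s-1\}$ and $J_0=\{\ell+1,\dots,m+b\}$. For any other pair, the cell matched with $(s,\ell)$ has $i<s$ or $l>\ell$, so its $r_{il}$ is $o(r_{s\ell})$. All other pairs thus contribute $o(\prod_{\mathcal D}r_{il}^d)$.

*Step 3: the main term.* For the pivot $(I_0,J_0)$ we have $\Sigma_{il}=(G_{il}-a_{il})/r_{il}$, where $a_{il}$ depends only on the entries of $G$ outside $\mathcal R$. Use $Z=(\Sigma_{il})_{\mathcal D}$ as the variable of integration in place of $(G_{il})_{\mathcal D}$. The Jacobian is $\prod_{\mathcal D}r_{il}^d$, and $Z$ is bounded on $\mathcal B_{I_0J_0}$.

Fix $Z$ and the entries of $G$ outside $\mathcal D$. Then $\Sigma$ converges to $Z$, extended by zeros. The smallest singular value of $M_{I_0J_0}$ tends to infinity. The two triangular factors in the block elimination of $M$ tend to the identity, because their off-diagonal blocks are $O(\sqrt{y_s/y_{s-1}})$ and $O(\sqrt{\mu_{\ell+1}/\mu_\ell})$. Hence $\sigma_s(M)\to\|Z\|$.

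Let $\varphi$ be the density of a Gaussian scalar. We apply dominated convergence, first given $K$ and then in $K$. The second application is justified by (8) and $r_{il}\le\|K\|_F\bar r_{il}$. We obtain

$$\frac F{\prod_{\mathcal D}\bar r_{il}^{\,d}}\longrightarrow\operatorname{vol}\{Z\in\mathbb F^{\mathcal D}:\|Z\|\le1\}\cdot\mathbb E\prod_{\mathcal D}\varphi(a_{il})\cdot\mathbb E\prod_{\mathcal D}\eta_l^{d/2}. \tag{9}$$

*Step 4: evaluation.* The limit (9) is the same for all admissible sequences. If $y_1=\dots=y_{s-1}\to\infty$ with the other data fixed, the number of negative eigenvalues of $Q$ tends to that of its restriction to the kernel of the first $s-1$ rows of $G$. That restriction is the problem with parameters $(w,v,1)$ in place of $(m,b,s)$, and it has the same rectangle. Letting $y_1,\dots,y_{s-1}$ grow fast enough, we see that it suffices to evaluate (9) for $s=1$. Then $a_{il}=0$.

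Number the columns of $\mathcal D$ by $c=\ell-l+1$. Let their lengths be $n_1\ge n_2\ge\cdots$, and put $\beta_c=dn_c/2$. The variable $d\,\eta_l$ now has $dc$ degrees of freedom, and $\varphi(0)=(d/2\pi)^{d/2}$. So the last two factors of (9) have the product

$$\prod_c\pi^{-\beta_c}\,\frac{\Gamma(dc/2+\beta_c)}{\Gamma(dc/2)}. \tag{10}$$

To compute the volume, choose the columns $z_c$ of $Z$ from the shortest to the longest. Put $T_c=I-\sum_{j>c}z_jz_j^*$, which differs from $I$ only in its first $n_c$ rows and columns. The condition $\|Z\|<1$ means that $z_c=T_c^{1/2}u_c$ for every $c$, with $u_c$ in the open unit ball of $\mathbb F^{n_c}$.

The Jacobian of this substitution is $\prod_c(\det T_c)^{d/2}$, and $\det T_c=\prod_{j>c}(1-\|u_j\|^2)$. The volume is therefore

$$\prod_c\int_{\|u_c\|<1}(1-\|u_c\|^2)^{d(c-1)/2}\,du_c=\prod_c\pi^{\beta_c}\,\frac{\Gamma(d(c-1)/2+1)}{\Gamma(d(c-1)/2+1+\beta_c)}. \tag{11}$$

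For $d=2$, the product of (10) and (11) is $1$. For $d=1$, column $c$ contributes $g(c)/g(c+n_c)$, where $g(j)=\Gamma((j+1)/2)/\Gamma(j/2)$. This is the product of $g(j)/g(j+1)$ over the cells of the column, with $j=j(i,l)$. Multiplying over the columns gives $\kappa(\mathcal D)$. □

**Theorem 5.3** *Assume that $\lambda_m>\lambda_{m+1}>\dots>\lambda_{\ell+1}$, where $\lambda_{n+1}=0$, and that $\lambda_{s-1}>\lambda_s$ if $s>1$.*

*(a) Let $q=p/d$ be an integer with $x_q<x_{q+1}$, and let $\mathcal D$ consist of the $q$ cells of $\mathcal R$ with the smallest ratios. Then*

$$\lim_{k\to\infty}\frac{[e_k^{\rm ran}(A,p)]^p}{k\,\varrho^{pk}}=p\,\kappa(\mathcal D)\,\ln\frac{x_{q+1}}{x_q}.$$

*(b) If $p>dN$, then*

$$\lim_{k\to\infty}\frac{[e_k^{\rm ran}(A,p)]^p}{\varrho^{pk}}=\kappa(\mathcal R)\,\frac{\Gamma\big((p-dN)/2\big)\,\Gamma(dN/2+1)}{\Gamma(p/2)}.$$

**Proof.** (a) The range $t\ge1$ contributes at most $F_k(1)=O(\varrho^{pk})$ to (2). On the remaining range substitute $t=e^{-k\omega}$. The quotient in the statement equals

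$$p\int_0^\infty\frac{F_k(e^{-k\omega})\,e^{-kp\omega}\,\varrho^{-pk}}{(1+e^{-2k\omega})^{p/2+1}}\,d\omega+o(1).$$

By Theorem 4.2, the integrand is at most a constant times $e^{-kd(\psi(\omega)-\min\psi)}$, with $\psi$ as in (7). It is therefore dominated by an integrable function, and it tends to zero outside $[\omega_{q+1},\omega_q]$. In the interior of this interval it tends to $\kappa(\mathcal D)$, by Lemma 5.2.

(b) For fixed $t$, Lemma 5.2 with $\mathcal D=\mathcal R$ gives $\varrho^{-pk}F_k(t)\to\kappa(\mathcal R)\,t^{-dN}$. Theorem 4.2 bounds the left side by a constant times $t^{-dN}$. Since $p>dN$, we may pass to the limit in (2). The resulting beta integral is the stated constant. □

For $\mathbb F=\mathbb R$, $b=s=1$ and $m=r$, these are the constants of [4, Theorem 5.1] for $p\ge r$ when $\lambda_{r+1}$ is simple. For $m=1$, $b\ge2$ and $p=2$, the set $\mathcal D$ has two cells and $\kappa(\mathcal D)=(2/\pi)(\pi/4)=1/2$. This proves (1).

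## 6 Conclusions

Each canonical angle of the block power method with a random start is governed by a rectangle of eigenvalue ratios. The rectangle gives the tail of the angle for every spectrum, up to factors that depend only on its sides. When $\lambda_m>\lambda_{m+1}$, it also gives the exact order of every finite $\mathcal L_p$ error. The threshold $p=r$ of [4] is the case of a rectangle with $r$ equal entries.

Three questions are not settled here. We have an exact distribution only for a complex start. The constants in Section 4 are not optimized, so the bounds of [7, 19] may be numerically better when the oversampling is large. Finally, Theorem 5.3 does not give the constant for noninteger $p/d<N$, or when its separation assumptions fail, although Theorem 5.1 gives the order in those cases.
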